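# Monotone Newton Iterations and the Elimination of Subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Functional elimination is known to improve the iterates in the monotone Newton theorem. We estimate the size of the improvement for the standard difference scheme, with mesh width $1/n$, for a semilinear elliptic equation on a cube of dimension $d\ge2$. The nonlinearity is convex and nondecreasing. At the retained nodes it must either have bounded slope, relative to the diagonal of the scheme, or be piecewise linear with boundedly many kinks. If the interiors of slabs of width $\ell$ are eliminated exactly, then $O(n/\ell+(n^2/\ell)^{1/3})$ monotone Newton steps halve the residual in the dual energy norm. For $\ell\le\sqrt n$ this order is attained, so that elimination divides the worst-case count by a factor of order $\ell$. For two slabs, the count drops from order $n$ to $O(n^{1/3})$. For cubic subdomains, the bounds hold up to a factor $\sqrt{1+\ln \ell}$. With bounded slopes at the retained nodes and suitable difference steps, the upper bounds extend to discrete Newton iterations.

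**Keywords**—Nonlinear systems, Monotone Newton method, Functional elimination, Substructuring, Regular splittings.

## 1. INTRODUCTION

Newton's method converges monotonically for convex systems whose Jacobian matrices are M-matrices [1]. Discretized mildly nonlinear elliptic problems are the standard examples. Milaszewicz and Abdel Masih [2] showed that, when the Jacobian is isotone, eliminating unknowns by means of their own equations can only improve the iterates. Milaszewicz [3] gave conditions for the improvement to be strict and treated difference approximations of the Jacobian. The same operation underlies nonlinear elimination and substructuring [4,5], and it is closely related to nonlinear Schwarz and Jacobi preconditioning [6–8]. The comparison theorems in [2,3] do not say how many iterations are saved. This question matters most for stiff nonlinearities. For obstacle problems, for instance, Newton's method in its active set form releases only one layer of nodes per step [9].

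We study it for the difference Laplacian on a cube with mesh width $1/n$, plus a convex nondecreasing nonlinearity that satisfies the slope condition (2.2) below at the retained nodes. Without elimination, the worst-case number of steps needed to halve the residual has order $n$. Eliminating subdomains that are $\ell$ mesh widths wide leaves a Schur complement with condition number of order $n^2/\ell$. A square root law, like the one known for certain active set methods [10,11], would thus predict a gain of $\sqrt\ell$. We prove that, for slabs with $\ell\le\sqrt n$, the worst-case count has exact order $n/\ell$. For wider slabs it is at most of the order of the *cube* root of the condition number. For cubic subdomains, our upper bound loses at most a factor $\sqrt{1+\ln\ell}$. Elimination is assumed to be exact, and only the outer steps are counted.

The additional gain is due to fill-in. Section 3 shows, for arbitrary symmetric M-matrices, that Newton's method obeys the iteration bound of conjugate gradients preconditioned by a regular splitting, up to an additive term. This term is small when the splitting is local and its iteration matrix is dominated by the entries of the reduced matrix. Section 4 constructs such a splitting for subdomains, and Section 5 gives the lower bound.

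## 2. THE REDUCED NEWTON ITERATIONS

Let $V$ be a finite set, and consider in $\mathbb R^V$ the equation

$$Fy:=Ay+\varphi(y)=0,\qquad A=I-B. \tag{2.1}$$

Inequalities between vectors or matrices are entrywise. We assume that $B\ge0$ is symmetric with spectral radius less than one. Every symmetric nonsingular M-matrix takes the form $I-B$ after scaling. We also assume that $\varphi(y)_i=\varphi_i(y_i)$, where each $\varphi_i:\mathbb R\to\mathbb R$ is convex and nondecreasing. Right-hand sides are included in $\varphi$, and $\varphi'(y)$ denotes the diagonal matrix of right derivatives.

Let $\Gamma\subset V$ be the set of retained indices and $E:=V\setminus\Gamma$. Throughout, $q$ is a positive integer such that

$$\sum_k\frac{a_k-a_{k+1}}{1+a_k}\le\frac q2 \tag{2.2}$$

whenever $i\in\Gamma$ and $a_0\ge a_1\ge\cdots$ are values of $\varphi_i'$. If $\varphi_i'\le\mu$ on $\Gamma$, any $q\ge2\ln(1+\mu)$ will do. If these $\varphi_i$ are piecewise linear with at most $j\ge1$ kinks, then $q=2j$ will do, however large the slopes are. No such condition is imposed on $E$.

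For $u\in\mathbb R^\Gamma$, let $g(u)\in\mathbb R^V$ agree with $u$ on $\Gamma$ and satisfy $(Fg(u))_E=0$. Both $g(u)$ and the root $y^*$ of (2.1) exist and are unique, since they minimize strictly convex coercive functions. The reduced function is $\overline Fu:=(Fg(u))_\Gamma$.

For a diagonal matrix $D\ge0$, define

$$\Pi(D)y:=y_\Gamma+B_{\Gamma E}(I+D_E-B_{EE})^{-1}y_E .$$

Then $\Pi(D)\ge0$ and $\Pi(D)(A+D)y=S(D)y_\Gamma$, where

$$S(D)=I+D_\Gamma-P(D),\qquad P(D):=B_{\Gamma\Gamma}+B_{\Gamma E}(I+D_E-B_{EE})^{-1}B_{E\Gamma}. \tag{2.3}$$

By the Neumann series, $P(D)_{xz}$ is a sum over the walks from $x$ to $z$ whose intermediate nodes lie in $E$. The weight of a walk is the product of the entries of $B$ along it, times a factor $(1+D_{ii})^{-1}$ for each intermediate visit to a node $i$. In particular, $S(D)$ is a symmetric nonsingular M-matrix that is isotone in $D$.

Put $\overline F'(u):=S(\varphi'(g(u)))$, which is the Jacobian of $\overline F$ when $\varphi$ is smooth. The reduced Newton iterates and their residuals are

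$$u^{k+1}:=u^k-S_k^{-1}r_k,\qquad S_k:=\overline F'(u^k),\qquad r_k:=\overline Fu^k. \tag{2.4}$$

Residuals will be measured in the norm

$$\|r\|:=\langle r,S^{-1}r\rangle^{1/2},\qquad S:=S(0).$$

The spectral norm is written $\|\cdot\|_2$, and $\|y\|_A^2:=\langle Ay,y\rangle$.

**LEMMA 2.1.** *The following statements hold.*

(i) *$g$ and $\overline F'$ are isotone, and for $u'\le u$,*

$$\overline F'(u')(u-u')\le\overline Fu-\overline Fu'\le\overline F'(u)(u-u'). \tag{2.5}$$

(ii) *For every $u^0$, we have $r_1\ge0$. If $r_k\ge0$, then $u^{k+1}\le u^k$ and*

$$0\le r_{k+1}\le(S_k-S_{k+1})S_k^{-1}r_k. \tag{2.6}$$

(iii) *If $\overline Fu\ge0$, $y:=g(u)$ and $x:=y-A^{-1}Fy$, then $x\le y^*\le y$ and $\|y-y^*\|_A\le\|y-x\|_A=\|\overline Fu\|$.*

**PROOF.** (i) Let $D$ contain the difference quotients of $\varphi$ between $g(u')$ and $g(u)$, with right derivatives where the components coincide. Then

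$$Fg(u)-Fg(u')=(A+D)(g(u)-g(u')).$$

The rows in $E$ give $g(u')\le g(u)$, so that $\varphi'(g(u'))\le D\le\varphi'(g(u))$. Applying $\Pi(D)$ gives (2.5).

(ii) With $D:=\varphi'(g(u^0))$, convexity yields $Fg(u^1)\ge Fg(u^0)+(A+D)(g(u^1)-g(u^0))$. Applying $\Pi(D)$ gives $r_1\ge0$. The rest follows from $S_k^{-1}\geq0$ and (2.5).

(iii) We have $Fy=(A+D)(y-y^*)$ for some diagonal $D\ge0$. Hence $0\le y-y^*\le A^{-1}Fy$ and $\|y-y^*\|_A^2\le\langle Fy,y-y^*\rangle$. It remains to note that $S^{-1}=(A^{-1})_{\Gamma\Gamma}$. ∎

In view of (ii), we assume from now on that $r_0\ge0$. We say that the residuals *halve in $K$ steps* if $\|r_{k+j}\|\le\frac12\|r_k\|$ for all $k\ge0$ and all integers $j\ge K$. By (iii), this also controls the error and the width of a two-sided enclosure.

## 3. A CONVERGENCE THEOREM BASED ON SPLITTINGS

Only the following structure will be needed in this section. Matrices

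$$S_k=I+D_k-P_k,\qquad S=I-P$$

are called *admissible* if $0\le P_0\le P_1\le\cdots\le P$ are symmetric, $P$ has spectral radius less than one, and $D_0\ge D_1\ge\cdots\ge0$ are diagonal matrices whose entries satisfy (2.2). A *residual sequence* is any sequence of nonnegative vectors satisfying (2.6). By Lemma 2.1, the iteration (2.4) has this structure. Every tail of a residual sequence is again one.

We set

$$s_k:=S_k^{-1}r_k,\quad W_k:=S_k-S,\quad \nu_k:=W_ks_k-r_{k+1},\quad v:=S^{-1}r_0,\quad Q:=\|r_0\|^2 .$$

In this section, $C$ denotes absolute constants.

**LEMMA 3.1.** *Every residual sequence satisfies*

(i) *$\nu_k\ge W_{k+1}s_k\ge0$ and $\sum_k\langle\nu_k,v\rangle\le Q$;*

(ii) *$\|r_{k+1}\|^2+\langle r_k,s_k\rangle\le\|r_k\|^2\le\langle r_k,v\rangle\le Q$;*

(iii) *$\sum_{j\le k}Ps_j\le2\sum_{j\le k+q}(s_j+\nu_j)$.*

**PROOF.** The first inequality in (i) is (2.6). By definition,

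$$Ss_k=r_k-r_{k+1}-\nu_k. \tag{3.1}$$

Thus the nonnegative vectors $v_k:=S^{-1}r_k$ satisfy $v_{k+1}=v_k-s_k-S^{-1}\nu_k$. Pairing with $r_0$ and summing completes the proof of (i). By symmetry,

$$\|r_{k+1}\|^2\le\langle r_{k+1},v_k\rangle=\langle v_{k+1},r_k\rangle\le\langle v_k-s_k,r_k\rangle,$$

and likewise $\|r_k\|^2\le\langle r_k,v\rangle=\langle v_k,r_0\rangle\le Q$. This is (ii).

Summation of (3.1) gives

$$\sum_{j\le k}Ps_j\le\sum_{j\le k}(s_j+\nu_j)+r_{k+1}.$$

Fix a component. By (2.2), there is $i\in\{k+1,\dots,k+q\}$ with $1+D_i\le2(1+D_{i+1})$ in that component. There we have

$$r_i\le(1+D_i)s_i\le2(s_i+\nu_i).$$

Since (3.1) also gives $r_j\le r_{j+1}+s_j+\nu_j$, we get $r_{k+1}\le2\sum_{j=k+1}^{k+q}(s_j+\nu_j)$, and (iii) follows. ∎

A *splitting* is a decomposition $P_k=Z_k+N_k$, $P=Z+N$ into symmetric matrices with

$$0\le Z_0\le Z_1\le\cdots\le Z,\qquad 0\le N_0\le N_1\le\cdots\le N.$$

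With $M_k:=I+D_k-Z_k$ and $M:=I-Z$, both $S_k=M_k-N_k$ and $S=M-N$ are regular splittings in the sense of Varga [12]. We write

$$G_k:=M_k^{-1},\qquad G:=M^{-1},\qquad T_k:=(M_k-M_{k+1})G_k.$$

These matrices are nonnegative, and $G_k\le G_{k+1}\le G$. Finally, let $\tilde r_0:=r_0$ and $\tilde r_{k+1}:=T_k\tilde r_k$.

**LEMMA 3.2.** *Suppose that a splitting satisfies*

$$M^{-1}N\le\theta P,\qquad \langle Mx,x\rangle\le\kappa\langle Sx,x\rangle\quad\text{for all }x. \tag{3.2}$$

*Then*

$$\sum_{k\ge1}\langle r_k,v\rangle\le\sum_{k\ge1}\langle\tilde r_k,v\rangle+18q^2(\sqrt\kappa+\theta)\,Q .$$

**PROOF.** Put $p:=q+1$ and $Y_k:=Z-Z_k+\min(D_k,qI)$. These symmetric nonnegative matrices decrease with $k$. They satisfy $Y_k\le W_k$ and, since $Pv\le v$, also $Y_kv\le pv$.

We first collect some properties of $T_k$. For $j<k$, we have $G_kT_j\le G_k(M_j-M_k)G_j=G_k-G_j$. Moreover, $M_{k+1}v\ge Mv=r_0+Nv\ge0$. Hence

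$$T_k\cdots T_j\le T_k,\qquad T_k^tv=v-G_kM_{k+1}v\le v. \tag{3.3}$$

From $(I+D_k)G_k=I+Z_kG_k\le G$ and (2.2), we also get

$$\sum_{k\ge j}T_k\le Y_jG,\qquad (M_j-M)G_j\le Y_jG. \tag{3.4}$$

Define $f_0:=N_0s_0$ and $f_j:=N_js_j+(N_j-N_{j-1})s_{j-1}$ for $j\ge1$. Since $M_ks_k=r_k+N_ks_k$, inequality (2.6) reads

$$r_{k+1}\le T_k(r_k+N_ks_k)+(N_{k+1}-N_k)s_k.$$

By induction,

$$r_{k+1}\le\tilde r_{k+1}+\sum_{j\le k}T_k\cdots T_jf_j+(N_{k+1}-N_k)s_k. \tag{3.5}$$

We pair (3.5) with $v$, sum over $k$, and divide the double sum into two parts.

*Terms with $k\ge j+p$.* By (3.3) and (3.4), their total is at most

$$\Phi:=\sum_j\langle Gf_j,Y_{j+p}v\rangle .$$

As $Y_k$ decreases, (3.2) gives

$$\Phi\le\sum_j\langle GN_{j+1}s_j,Y_{j+p}v\rangle\le\theta\sum_j\langle Ps_j,Y_{j+p}v\rangle .$$

The weights $Y_{j+p}v$ are nonnegative and decreasing, so Lemma 3.1(iii) may be applied through summation by parts. Using $Y_{j+1}s_j\le\nu_j$ and Lemma 3.1(i), we obtain

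$$\Phi\le2\theta\sum_j\langle s_j+\nu_j,Y_{j+1}v\rangle\le2\theta(1+p)\sum_j\langle\nu_j,v\rangle\le2\theta(1+p)Q. \tag{3.6}$$

*Terms with $j\le k<j+p$.* By (3.3), each is at most $\langle f_j,T_j^tv\rangle$. The transpose of the second inequality in (3.4) yields

$$T_j^tv\le G_j(M_j-M_{j+p})v=(G_{j+p}-G_j)M_{j+p}v\le(G_{j+p}-G_j)Mv+GY_{j+p}v .$$

We use this bound against the part $N_js_j$ of $f_j$, and $T_j^tv\le v$ against the other part. With

$$a_j:=N_j(G_{j+p}-G_j)Mv+(N_{j+1}-N_j)v\ge0,\qquad \Psi:=\sum_j\langle s_j,a_j\rangle,$$

the terms under consideration total at most $p(\Psi+\Phi)$. The last terms of (3.5) total at most $\Psi$. Therefore

$$\sum_{k\ge1}\langle r_k,v\rangle\le\sum_{k\ge1}\langle\tilde r_k,v\rangle+(p+1)(\Phi+\Psi). \tag{3.7}$$

It remains to estimate $\Psi$. We have

$$(G_{j+p}-G_j)Mv\le(G-G_j)Mv=G_j(M_j-M)v,\qquad S_j^{-1}N_jG_j=S_j^{-1}-G_j\le S_j^{-1}.$$

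It follows that

$$S_j^{-1}a_j\le S_j^{-1}(M_j-M+N-N_j)v=S_j^{-1}(S_j-S)v\le v .$$

The Cauchy–Schwarz inequality for $S_j$ now gives

$$\langle s_j,a_j\rangle^2\le\langle r_j,s_j\rangle\langle a_j,S_j^{-1}a_j\rangle\le\langle r_j,s_j\rangle\langle a_j,v\rangle .$$

By Lemma 3.1(ii), $\sum_j\langle r_j,s_j\rangle\le Q$. Since $\sum_j(G_{j+p}-G_j)\le pG$, we also have

$$\sum_j\langle a_j,v\rangle\le(p+1)\langle Nv,v\rangle\le(p+1)\kappa Q .$$

Thus $\Psi\le\sqrt{(p+1)\kappa}\,Q$. Insert this and (3.6) into (3.7), and use $p+1\le3q$. ∎

**COROLLARY 3.3.** *Every residual sequence halves in $Cq^2\|S^{-1}\|_2^{1/2}$ steps.*

**PROOF.** Take $Z_k=Z=0$. Then (3.2) holds with $\theta=1$ and $\kappa=\|S^{-1}\|_2\ge1$. By (3.3) and (3.4), $\sum_{k\ge1}\tilde r_k\le qr_0$. Lemmas 3.1(ii) and 3.2 give $k\|r_k\|^2\le37q^2\sqrt\kappa\,\|r_0\|^2$. The same argument applies to every tail. ∎

**THEOREM 3.4.** *If some splitting satisfies (3.2) and $\|M^{-1}\|_2\le\theta$, then every residual sequence halves in $Cq^2(\sqrt\kappa+\theta)$ steps.*

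**PROOF.** Note that $\kappa,\theta\ge1$. The matrices $M_k$, $M$ are admissible, and $(\tilde r_k)$ is a residual sequence for them. By Corollary 3.3, $\langle\tilde r_k,G\tilde r_k\rangle^{1/2}$ halves in $K'\le Cq^2\sqrt\theta$ steps, with $K'$ an integer.

We have $\langle r_0,Gr_0\rangle\le Q$, because $G\le S^{-1}$, and $\langle Mv,v\rangle\le\kappa Q$. The Cauchy–Schwarz inequality and (3.3) give

$$\langle\tilde r_k,v\rangle\le\min\{1,\,2^{-\lfloor k/K'\rfloor}\sqrt\kappa\}\,Q .$$

The sum over $k$ is at most $K'(3+\log_2\kappa)Q\le Cq^2(\theta+\sqrt\kappa)Q$. Lemmas 3.1(ii) and 3.2 now yield $k\|r_k\|^2\le Cq^2(\sqrt\kappa+\theta)\|r_0\|^2$, and the same holds for every tail. ∎

**REMARK 3.5.** Corollary 3.3 is the square root law mentioned in the introduction. A bound of this type for the number of active set rounds in regularized PageRank, a special obstacle problem, is due to Cui, Wei and Yang [10]; see also Zhou [11]. In Theorem 3.4, by contrast, $\kappa$ refers to the preconditioned matrix $M^{-1}S$. The splitting plays no part in the iteration (2.4), so it may be chosen to make the bound as small as possible. The first condition in (3.2) allows $M^{-1}N$ to have nonzero entries only where $P$ has them. This is why fill-in helps.

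## 4. CONVERGENCE AFTER THE ELIMINATION OF SUBDOMAINS

Let $d\ge2$ and $V:=\{1,\dots,n-1\}^d$. Let $B_{xz}:=1/(2d)$ for lattice neighbours and $B_{xz}:=0$ otherwise. Functions on $V$ are extended by zero, and $f$ is called harmonic where $Af=0$. The usual scheme for $-\Delta y+\psi(x,y)=0$ with Dirichlet conditions has the form (2.1), with $\varphi_x=\psi(x/n,\cdot)/(2dn^2)$ up to constants. Thus $q=2$ covers all convex nondecreasing $\psi$ with $\partial_y\psi\le2dn^2$ on $\Gamma$. It also covers obstacle penalties $\mu(y-c)^+$ of any strength.

Let $\ell\le n/2$ divide $n$, let $1\le m\le d$, and retain

$$\Gamma:=\{x\in V:\ \ell\text{ divides }x_i\text{ for some }i\le m\}. \tag{4.1}$$

For $\ell=1$ nothing is eliminated. For $\ell\ge2$, the components of $E$ will be called *cells*. They are slabs if $m=1$ and cubes if $m=d$. Put

$$\lambda:=1\ \text{ if }m=1,\qquad \lambda:=\sqrt{1+\ln\ell}\ \text{ if }m>1 .$$

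From now on, $C$ and $c$ denote positive constants that depend only on $d$.

A *face* is the relative interior of the common side of two adjacent cells. For $z$ in a face, let $\rho(z)$ be its distance to the rim of that side. For the other points of $\Gamma$, let $\rho(z):=0$. Let $\epsilon\le1/(4d)$ be a small positive constant, to be fixed in Lemma 4.2. Given $1\le t\le\epsilon\ell$, define

$$w(z):=\min\{\epsilon\rho(z),t\}.$$

The *lens* of a face with unit normal $\eta$ consists of the lattice points

$$z+j\eta,\qquad z\text{ in the face},\quad w(z)\ge1,\quad |j|<w(z).$$

A point of a lens is strictly closer to the plane of its face than to any other plane in (4.1). Hence the lenses are disjoint, and each meets $\Gamma$ only in its own face.

Write $B=B^0+B^1$, where $B^0$ keeps the entries whose two indices lie in the same lens. Define $Z(D)$ like $P(D)$ in (2.3), with $B^0$ in place of $B$, and let $N(D):=P(D)-Z(D)$. Then $Z(D)$ sums over the walks that use only entries of $B^0$, and $N(D)$ sums over all other walks. Both are therefore symmetric, nonnegative and antitone in $D$. Evaluating them at $D=\varphi'(g(u^k))$ and at $D=0$ gives a splitting for (2.4). Its matrix $M$ is the Schur complement of $I-B^0$ on $\Gamma$.

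We shall use the discrete Harnack inequality [13, Theorem 1.7.2]: if a nonnegative function is harmonic in a lattice ball, then its values in the concentric ball of half the radius differ by at most a factor $C$.

**LEMMA 4.1.** *Let $f\ge0$ be harmonic in a cell, and let $\delta$ denote the distance to the boundary of the cell. The following hold with constants independent of $\epsilon$.*

(i) *For $x,y$ in the cell,*

$$f(x)\le C\Bigl(1+\frac{|x-y|}{\min\{\delta(x),\delta(y)\}}\Bigr)^{C}\exp\Bigl(\frac{C|x-y|}{\ell}\Bigr)f(y).$$

(ii) *If $z$ lies in a face of the cell with inward normal $\eta$, $w(z)\ge1$ and $a:=\lceil w(z)\rceil$, then $f(z+a\eta)\le Ca\,f(z+\eta)$.*

**PROOF.** (i) Let $x\ne y$ and $R:=\min\{|x-y|,\ell/2\}$. Move $x$ and $y$ inward by projecting them onto the boxes $\{\delta\ge\sigma\}$, with $\sigma$ increasing to $R$, and join the resulting points by a segment. Along this path,

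$$\int\frac{ds}{\delta}\le2\sqrt d\,\ln\Bigl(1+\frac{|x-y|}{\min\{\delta(x),\delta(y)\}}\Bigr)+\frac{|x-y|}R .$$

Thus $x$ and $y$ are linked by at most $C(1+\int ds/\delta)$ Harnack comparisons. Where $\delta$ is bounded, we use instead that neighbouring values in the cell differ by at most a factor $2d$.

(ii) Consider the box of points $z'+j\eta$ with $z'$ in the face, $|z'-z|_\infty\le da$ and $0\le j\le a$. Since $da\le\rho(z)/2$, part (i) gives $f\ge cf(z+a\eta)$ on its top side $j=a$. The function

$$b(z'+j\eta):=(d-1)j^2+aj-|z'-z|^2$$

is harmonic. It is at most $da^2$ on the top side and nonpositive on the other sides. By the maximum principle, $f\ge cf(z+a\eta)\,b/(da^2)$ in the box. Finally, $b(z+\eta)\ge a$. ∎

**LEMMA 4.2.** *If $\epsilon$ is small enough, depending only on $d$, then $M^{-1}N\le CtP$ and $\|M^{-1}\|_2\le Ct$.*

**PROOF.** Let $u\ge0$, and let $f$ be the extension of $u$ that is harmonic in $E$. Then $f\geq 0$ and $(Bf)_\Gamma=Pu$. Restricting the identity

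$$(I-B^0)^{-1}B^1f=f-(I-B^0)^{-1}Af$$

to $\Gamma$ shows that the left side equals $u-M^{-1}Su=M^{-1}Nu$ there. If $z\in\Gamma$ lies in no lens, this gives $(M^{-1}Nu)(z)=(Pu)(z)$. Otherwise,

$$(M^{-1}Nu)(z)=\mathbb E f(\xi),$$

where $\xi$ is the first point outside the lens visited by a simple random walk started at $z$.

Divide this walk into stages. A stage that begins at a point of the lens, with projection $z'$ on the face, ends when the displacement reaches $\lceil3w(z')\rceil\le4w(z')$ in the maximum norm. During the stage, the projection stays in the face, and $w$ changes by a factor between $1-4\epsilon$ and $1+4\epsilon$. By symmetry, the stage is ended by the normal coordinate with probability $1/d$. In that case the walk is farther than $2w(z')$ from the face, so it has left the lens. Hence the exit occurs in stage $k$ with probability at most $(1-1/d)^{k-1}$.

Suppose that it does, and write $\xi=z'+j\eta$. Then

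$$w(z')\ge(1-4\epsilon)^kw(z),\qquad |\xi-z|\le Ck\min\{(1+4\epsilon)^kw(z),\,\epsilon\ell\}.$$

Either $|j|\ge w(z')$ or $w(z')<1$. If $j=0$, we replace $\xi$ by $\xi+\eta$, using $f(\xi)\le2d\,f(\xi+\eta)$. After this replacement, $w(z')\le|j|\le t+1$. So $\xi$ lies in one of the two adjacent cells, and $\delta(\xi)\ge w(z')$. With $a:=\lceil w(z)\rceil$, Lemma 4.1(i) gives

$$f(\xi)\le Ck^C\exp(C\epsilon k)\,[f(z+a\eta)+f(z-a\eta)],$$

where $C$ does not depend on $\epsilon$. Fix $\epsilon$ so that $(1-1/d)\exp(C\epsilon)<1$. Summing over $k$ and applying Lemma 4.1(ii), we obtain

$$\mathbb Ef(\xi)\le Ct\,[f(z+\eta)+f(z-\eta)]\le Ct\,(Pu)(z).$$

This proves the first inequality.

For $z$ in a lens, the corresponding row sum of $M^{-1}$ is the expected number of visits to the face before the exit. This is at most the expected number of visits before the normal coordinate reaches $\pm\lceil t\rceil$, which is $d\lceil t\rceil$. All other row sums equal one. Since $M^{-1}$ is symmetric and nonnegative, the second inequality follows. ∎

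The next proof uses the cutoff technique of linear domain decomposition [14,15]. It also uses the discrete Sobolev inequality [15, Lemma 4.15]: on a two-dimensional lattice square of side $\ell$, the squared difference of any two values of a function is at most $C(1+\ln\ell)$ times the sum of its squared differences along the lattice edges in the square.

**LEMMA 4.3.** *The second condition in (3.2) holds with*

$$\kappa=C\Bigl[\frac{n^2}{\ell t}+\lambda^2\frac{n^2}{\ell^2}+(1+\ln\ell)^2\Bigr].$$

**PROOF.** Let $u$ be arbitrary, let $f$ be its harmonic extension, and put $\mathcal E:=\langle Af,f\rangle=\langle Su,u\rangle$. Then $2d\,\mathcal E$ is the sum of the squared differences of $f$ along all lattice edges.

Define $\chi(z+j\eta):=1-|j|/w(z)$ in the lenses, $\chi:=1$ on $\Gamma$, and $\chi:=0$ elsewhere. Along an edge within a lens, $\chi$ changes by at most $1/w$. At a point of a lens that has a neighbour outside it, $\chi\le2/w$. The minimum property of the Schur complement gives

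$$\langle Mu,u\rangle\le\langle(I-B^0)\chi f,\chi f\rangle\le C\mathcal E+C\sum_{\text{lenses}}\frac{f^2}{w^2}+\sum_{\Gamma\setminus\text{lenses}}u^2 .$$

On the normal segment of a lens through $z$, the value $f^2$ is at most $2u(z)^2$ plus $2w(z)$ times the sum of the squared differences along that segment. The segment has at most $3w(z)$ points. Points of $\Gamma$ outside the lenses have $\rho<1/\epsilon$. Hence

$$\langle Mu,u\rangle\le C\mathcal E+\frac Ct\sum_\Gamma u^2+C\sum_{z\in\Gamma,\ \rho(z)\le\ell}\frac{u(z)^2}{1+\rho(z)}. \tag{4.2}$$

Averaging over normal segments of length $\ell$, and using the Poincaré inequality $\sum f^2\le Cn^2\mathcal E$, we get

$$\sum_\Gamma u^2\le\frac C\ell\sum_Vf^2+C\ell\,\mathcal E\le C\frac{n^2}\ell\,\mathcal E. \tag{4.3}$$

For the last sum in (4.2), tile every two-dimensional coordinate section of the grid by squares of side $\ell$. A point $z$ occurring in that sum lies on a side of one of these squares, at distance $\rho(z)$ from a corner. Each square therefore contributes at most $C(1+\ln\ell)\max f^2$, the maximum being taken over the square. By the Sobolev inequality,

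$$\max f^2\le C\ell^{-2}\sum_{\text{square}}f^2+C(1+\ln\ell)\,\mathcal E_{\text{square}},$$

where $\mathcal E_{\text{square}}$ is the sum of the squared differences in the square. If $m=1$, the squares involved touch the outer boundary, where $f=0$, and the first term may be omitted. Summation over the squares and the Poincaré inequality complete the proof. ∎

**THEOREM 4.4.** *Let $A$ be the difference Laplacian above, let $\Gamma$ be given by (4.1), and let $\varphi$ be convex, nondecreasing and satisfy (2.2). For every $u^0$ with $\overline Fu^0\ge0$, the residuals of (2.4) halve in*

$$K=Cq^2\Bigl[\lambda\,\frac n\ell+\Bigl(\frac{n^2}\ell\Bigr)^{1/3}\Bigr] \tag{4.4}$$

*steps, where $C$ depends only on $d$. In particular, $K\le Cq^2\lambda n/\ell$ if $\ell\le\sqrt n$. For arbitrary $u^0$, the same holds from the first iterate on.*

**PROOF.** If $\epsilon\ell<1$, apply Corollary 3.3, noting that $\|S^{-1}\|_2\le\|A^{-1}\|_2\le Cn^2$. Otherwise, Theorem 3.4 and Lemmas 4.2 and 4.3 give the bound

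$$Cq^2\Bigl[\frac n{\sqrt{\ell t}}+\lambda\frac n\ell+1+\ln\ell+t\Bigr].$$

Choose $t:=\min\{\epsilon\ell,(n^2/\ell)^{1/3}\}$, and use $1+\ln\ell\le C(n^2/\ell)^{1/3}$. The last statement follows from Lemma 2.1(ii). ∎

**REMARK 4.5.** Corollary 3.3 and (4.3) alone give only $Cq^2n/\sqrt\ell$. For $m=1$ and $\ell=n/2$, a single plane is retained, and (4.4) becomes $Cq^2n^{1/3}$. If $\varphi$ is affine off that plane, the nonreduced Newton iterates satisfy the eliminated equations after one step, and from then on they are reduced iterates. The bound $Cn^{1/3}$ thus applies to the ordinary Newton method for the penalized thin obstacle problem on the midplane, for all data and all penalty parameters. Much smaller counts have been observed for a thin obstacle problem with smooth data [9].

We now turn to the discrete Newton iterations considered in [3]. Let $e^j$ be the coordinate vectors of $\mathbb R^\Gamma$ and $e$ their sum. Let $\overline J(u,h)$ have columns $[\overline F(u+he^j)-\overline Fu]/h$. As long as $\overline Fu^k\ne0$, define

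$$u^{k+1}:=u^k-\overline J(u^k,h_k)^{-1}\overline Fu^k. \tag{4.5}$$

**COROLLARY 4.6.** *In the setting of Theorem 4.4, suppose that $\varphi_i'\le\mu$ on $\Gamma$ and that $\overline Fu^0\ge0$. If*

$$0<h_k\le\frac{\|\overline Fu^k\|}{8(1+\mu)\|e\|},$$

*then the iterates (4.5) decrease, and their residuals are nonnegative and halve in $2\lceil K\rceil$ steps.*

**PROOF.** By (2.5), $\overline F'(u)\le\overline J(u,h)\le\overline F'(u+he)$. Hence $\overline J(u,h)$ is a nonsingular M-matrix, the iterates decrease, and $\overline Fu^k\ge0$.

If $u\le u'$ have nonnegative residuals, then $S^{-1}(\overline Fu'-\overline Fu)\ge u'-u\ge0$. Pairing this vector with $\overline Fu'+\overline Fu$ gives

$$\|\overline Fu\|\le\|\overline Fu'\|. \tag{4.6}$$

In particular, $h_k\le h:=\|\overline Fu^0\|/(8(1+\mu)\|e\|)$ for all $k$.

Define

$$Hu:=\overline F(u+he)-\overline F(u^0+he)+\overline Fu^0 .$$

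By (2.5), $\overline F(u+he)-\overline Fu=\int_0^h\overline F'(u+\tau e)e\,d\tau$. This vector is isotone in $u$. Since $Pe\le e$, it lies between $hSe$ and $hSe+h(1+\mu)e$. Therefore

$$0\le\overline Fu-Hu\le h(1+\mu)e\qquad\text{for }u\le u^0 .$$

Let $z^k$ be the Newton iterates for $H$ with $z^0=u^0$. Theorem 4.4 applies to them, because $H$ differs from $\overline F$ only by a translation and a constant, and $Hu^0=\overline Fu^0\geq0$. If $u^k\le z^k$ and $R:=\overline F'(z^k+he)^{-1}$, then

$$u^{k+1}\le u^k-R\,\overline Fu^k\le u^k-RHu^k\le z^k-RHz^k=z^{k+1},$$

where the last inequality is (2.5). Thus $u^k\le z^k$ for all $k$. For $k=\lceil K\rceil$, inequality (4.6) gives

$$\|\overline Fu^k\|\le\|\overline Fz^k\|\le\|Hz^k\|+h(1+\mu)\|e\|\le\tfrac58\|\overline Fu^0\| .$$

The argument can be restarted at any iterate, and $(5/8)^2<1/2$. ∎

## 5. AN EXAMPLE

We keep the setting of Section 4 and show that the term $n/\ell$ in (4.4) is necessary.

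Let $U_0\subset U_1\subset\cdots\subset U_L\subset V$, and let $\pi_0\ge0$ be a mass distribution on $U_0\cap\Gamma$. Obtain $\pi_{k+1}$ from $\pi_k$ by running a simple random walk until it leaves $U_k$, and then until it is on $\Gamma$. Mass that leaves $U_{k+1}$ on the way is discarded. Vectors on $\Gamma$ are extended by zero to $V$.

**LEMMA 5.1.** *If $\|\pi_L\|>\frac12\|\pi_0\|$, then there are functions*

$$\varphi_i(\tau)=\mu(\tau-c_i)^+-b_i \tag{5.1}$$

*and a starting point for which (2.4) has $r_0=\pi_0$ and $\|r_L\|>\frac12\|r_0\|$.*

**PROOF.** Let $D^k$ be diagonal, equal to $0$ on $U_k$ and to $\mu$ elsewhere. Put $S_k:=S(D^k)$ and $r_0:=\pi_0$, and define

$$r_{k+1}:=(S_k-S_{k+1})S_k^{-1}r_k=\Pi(D^{k+1})(D^k-D^{k+1})(A+D^k)^{-1}r_k .$$

The second expression follows by applying $\Pi(D^{k+1})$ to $(A+D^{k+1})(A+D^k)^{-1}r_k$.

As $\mu\to\infty$, the matrix $D^k(A+D^k)^{-1}=I-A(A+D^k)^{-1}$ converges to the one that carries mass to its first exit from $U_k$. Replacing its first factor by $D^k-D^{k+1}$ keeps the mass that lands in $U_{k+1}$. The expansion of $\Pi(D^{k+1})$ contains, with full weight, all walks to the first visit of $\Gamma$ that stay in $U_{k+1}$. Hence $\liminf_{\mu\to\infty}r_k\ge\pi_k$. Since the norm is monotone on nonnegative vectors, we may fix $\mu$ with $\|r_L\|>\frac12\|r_0\|$. In particular, $r_k\ne0$ for $k\le L$.

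Define $y^0:=0$ and

$$(A+D^{k+1})(y^k-y^{k+1})=r_k-r_{k+1}.$$

Then $(y^k-y^{k+1})_\Gamma=S_k^{-1}r_k$. This vector is strictly positive because $A$ is irreducible, and the rows in $E$ show that $y^{k+1}<y^k$ in every component.

Set $c_i:=1$ on $U_0$, $c_i:=y_i^k$ on $U_{k+1}\setminus U_k$, and $c_i:=y_i^L$ outside $U_L$. Choose $b$ so that $Fy^0=r_0$. Then

$$\varphi'(y^k)=D^k,\qquad \varphi(y^k)-\varphi(y^{k+1})=D^{k+1}(y^k-y^{k+1}).$$

Therefore $Fy^k=r_k$, and the vectors $y^k_\Gamma$ are the iterates (2.4). ∎

**THEOREM 5.2.** *There is $c>0$, depending only on $d$, with the following property. For all $n,\ell,m$ as in (4.1), some system of the form (5.1) has reduced Newton residuals with $r_0\ge0$ and $\|r_L\|>\frac12\|r_0\|$, where $L:=\lfloor cn/\ell\rfloor$.*

*Consequently, for fixed $q\ge2$ and $\ell\le\sqrt n$, the worst-case number of steps needed to halve the residual has exact order $n/\ell$ for slabs. For cubes, it has this order up to a factor $\sqrt{1+\ln\ell}$.*

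**PROOF.** We may assume $c\le1/4$ and $L\ge1$. Choose a multiple $a_0$ of $\ell$ in $[n/4,n/2]$, and put

$$a_k:=a_0+k\ell,\qquad U_k:=\{x\in V:x_1\le a_k\}.$$

Define $\omega>0$ by $\cosh\omega=d-(d-1)\cos(\pi/n)$, so that $\omega\le C/n$. For integers $0<a<n$, let

$$\chi_a(x):=\prod_{i=2}^d\sin\frac{\pi x_i}n\ \cdot\begin{cases}\sinh\omega x_1,&x_1\le a,\\[2pt] \dfrac{\sinh\omega a\ \sinh\omega(n-x_1)}{\sinh\omega(n-a)},&x_1\ge a.\end{cases}$$

Then $A\chi_a$ vanishes off the plane $x_1=a$. On that plane it equals the product of sines times $\sinh\omega\,\sinh\omega n/(2d\sinh\omega(n-a))$. Hence

$$\|\chi_a\|_A^2=\gamma\,\frac{\sinh\omega a}{\sinh\omega(n-a)},$$

with $\gamma$ independent of $a$. The logarithmic derivative of the right side is at most $C/n$ for $n/4\le a\le3n/4$.

Take $\pi_0:=A\chi_{a_0}$. After leaving $U_k$, the walk is stopped no later than on the plane $x_1=a_{k+1}$, which belongs to $\Gamma$. Mass is therefore discarded only at the outer boundary, where $\chi_{a_L}$ vanishes. Since $\chi_{a_L}$ is harmonic for $x_1<a_L$, optional stopping gives

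$$\langle\pi_L,\chi_{a_L}\rangle=\langle\pi_0,\chi_{a_L}\rangle=\|\chi_{a_0}\|_A^2=\|\pi_0\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\frac{\|\pi_L\|}{\|\pi_0\|}\ge\frac{\|\chi_{a_0}\|_A}{\|\chi_{a_L}\|_A}\ge\exp(-CL\ell/n)>\frac12$$

if $c$ is small enough. Lemma 5.1 proves the first statement. The functions (5.1) satisfy (2.2) with $q=2$, so the second statement follows from Theorem 4.4. ∎

**REMARK 5.3.** Some restriction on $\ell$ is necessary for the order $n/\ell$. Let $d=2$, $m=1$ and $\ell=n/2$, and fix $L\ge1$. Let $\pi_0$ be the unit mass at the centre $o$ of the grid, and let the $U_k$ be squares centred at $o$. Their sizes can be chosen independently of $n$, growing so fast that each stage discards mass at most $1/(4L)$. This is possible because the planar walk hits a line almost surely.

By recurrence, $(A^{-1})_{xz}/(A^{-1})_{oo}\to1$ as $n\to\infty$, for fixed $x-o$ and $z-o$. Hence $\|\pi_L\|/\|\pi_0\|$ tends to the mass of $\pi_L$, which is at least $3/4$. By Lemma 5.1, the worst-case count is unbounded, although $n/\ell=2$.

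**FINAL REMARKS.** For the problems of Section 4, with $q\geq2$ fixed, eliminating slabs of width $\ell\le\sqrt n$ reduces the worst-case number of Newton steps from order $n$ to order $n/\ell$. These counts measure the global linear solves. They do not include the independent nonlinear problems in the cells. We do not know whether the exponent $1/3$ is optimal for larger $\ell$, nor whether the factor $\sqrt{1+\ln\ell}$ is needed for cubes.
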